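# Optimal Separation Logic Verifiers: A Dichotomy for Fractional Permissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular separation logic verifier must decide which permissions change hands whenever a specification is used. The CoreIVL semantics leaves this decision to an angel. We ask whether there is an *optimal* verifier: a sound one that accepts everything that any sound extension of the angelic semantics accepts.

We answer this question for threads with a shared heap, fractional permissions, and synchronous channels that carry specifications. We start from Viper-style self-framing assertions with fractions, wildcards, and recursive predicates. We then add any set of *atoms*, which constrain only the permission amounts at finitely many addresses. An optimal verifier exists for all specifications in this language if and only if every atom always demands a positive amount of each address on which it depends. In that case, every rejected thread reaches an error when run with some verified thread. Otherwise, for instance with one disjunction or magic wand, there are two sound verifiers whose portfolio is unsound.

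Without added atoms, the optimal verifier makes no choices and stores one number and one sign per address. For loop-free threads and predicate-free specifications it has quantifier-free verification conditions, although angelic validity of such threads is not even arithmetical.

## 1 Introduction

Verifiers such as Viper [18] check one component of a program at a time. Wherever the component interacts with the rest of the program, the verifier removes (*exhales*) or adds (*inhales*) the permissions described by a specification. The specification often does not determine what to remove. A wildcard leaves the amount open, and a disjunction or magic wand can leave the addresses open. Back-ends differ in how they handle permissions and hence in what they accept, which has motivated running them in portfolios [8].

Dardinier et al. [7] gave these back-ends a common semantics, CoreIVL, in which an angel makes the open choices. They proved it sound for a concurrent front-end and proved two Viper back-ends sound for it. Soundness does not tell us what a rejection means. The component may be faulty, or even the angel may be too weak. We therefore ask whether a greatest sound verifier exists. This raises three challenges.

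***Challenge 1: Bounding all verifiers.*** A verifier may use any logic or algorithm. To show that none can accept a component, we need an actual failing execution in which all other components are verified.

***Challenge 2: Composing accepted components.*** The natural candidate accepts every component that is safe among verified ones. However, two such components might be unsafe together.

***Challenge 3: Eliminating the choices.*** Each angelic choice adds a quantifier alternation. A useful description of the optimum should avoid these alternations.

***Prior work.*** Recent foundations extend soundness proofs to state encodings [15] and down to the SMT solver [22]. Completeness results for verification algorithms are relative to a chosen semantics of assertions [6, 19]. Melliès and Stefanesco [17] attach an ownership game to each execution trace and show that proofs yield winning strategies. We build on their idea of one game per trace. To our knowledge, no earlier work constructs a greatest sound verifier for permission-based specifications or shows that one can fail to exist.

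***This work.*** We show that the answer depends on the kind of ambiguity that permission assertions allow. Ambiguity about *amounts* is harmless. Ambiguity about *addresses* destroys the optimum.

Our components are threads, and optimality is relative to partners that run concurrently, may use any channel, and may block. The allocator may return any unallocated address. We do not treat permission introspection or resources other than fractional permissions [2].

***Contributions and outline.*** In this setting, we prove the following results.

- We determine exactly which sets of permission atoms can be added to Viper-style assertions while retaining an optimal verifier (Theorem 3).
- For *definite* assertions, we characterize the optimum by games. Each rejection is witnessed by a single verified straight-line thread (Theorem 6).
- For the base language, we give an optimal back-end without choices (Theorem 7). It accepts strictly more than the angelic semantics, whose validity problem is not arithmetical (Theorem 8).
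- For every atom that is not definite, we construct two sound verifiers that cannot be combined (Theorem 9).

§2 gives the setting and the key ideas. §3 develops the game semantics, §4 the back-end, and §5 the impossibility result. We discuss related work in §6 and conclude in §7. The proofs are not mechanized.

## 2 Key Ideas

### 2.1 Threads, Specifications, and Verifiers

***Threads.*** A thread is a statement of the following language.

```
C ::= skip | x := e | havoc x | assume b | assert b
    | C; C | if (b) C else C | while (b) C
    | x := [e] | [e] := e | x := alloc | free(e)
    | send c(e) | recv c(x)
```

Expressions are total functions of the thread's local store, and every value can be written as a constant. Values include integers, reals, tuples, and infinitely many addresses. We leave typing implicit.

A *system* is any family of threads, with repetitions allowed. It starts with an empty heap and arbitrary stores. An *execution* is a finite interleaving of steps. Allocation returns any unallocated address and initializes it to 0. A false `assume` blocks forever. A `send` and a `recv` on the same channel form one joint step, which copies the message and checks nothing.

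Reads, writes, and `free` are *accesses*. A configuration is an *error* if one of the following holds:

- a thread is about to execute a false `assert`;
- a thread is about to access an unallocated address;
- two threads are about to access the same address, and one of them writes or frees it.

A system is *safe* if it cannot reach an error. We abbreviate `x := alloc; assume x = ℓ` by `new ℓ`.

***Specifications.*** A *resource* (h, π) consists of a *mask* π, which maps addresses to [0,1], and a heap h defined exactly where π is positive. Two resources can be added if their heaps agree on common addresses and their masks sum to at most 1. An *assertion* is a set of resources closed under adding resources. A *specification* assigns an assertion A_c(v) to each channel c and message v.

***The angelic semantics.*** We encode loop-free threads in CoreIVL as follows, leaving other statements unchanged. Here acc(e) denotes permission 1 to e.

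| Statement | Encoding |
|---|---|
| `send c(e)` | exhale A_c(e) |
| `recv c(x)` | havoc x; inhale A_c(x) |
| `x := alloc` | havoc x; inhale acc(x) ∗ [x] = 0 |
| `free(e)` | exhale acc(e) |
| `assume b`, `assert b` | inhale b, exhale b |

A send followed by a receive is thus the usual encoding of a procedure call.

The semantics of [7] is a game on a store and a resource. At an exhale, the angel removes a resource satisfying the assertion, and loses if it cannot. At an inhale, the demon adds such a resource, and loses if it cannot. The demon also resolves havoc. The angel loses at a read without positive permission and at a write without permission 1. It wins if the program ends. A thread is *valid* if it is loop-free and the angel wins from every initial state.

**Definition 1.** Fix a specification. A *verifier* is a set of threads, those that it accepts. It is *admissible* if it contains all valid threads and every system of its threads is safe. It is *optimal* if it is admissible and contains every admissible verifier. A thread C is *compatible* if the system C ∥ D is safe for every valid D.

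Verifiers need not be computable. Every thread of an admissible verifier is compatible, so the main question is whether compatible threads are safe together.

### 2.2 Assertions and the Dichotomy

Our base language 𝒱 is

A ::= b | acc(e, p) | acc(e, \_) | A ∗ A | b ? A : A | P(e₁, …, eₙ).

Expressions in assertions may read the heap, p is non-negative, and predicates P may be recursive. Assertions are evaluated from left to right, unfolding predicates. The conjunct acc(e, p) *requests* the amount p of e, and the wildcard acc(e, \_) requests some positive amount.

Assertions must be *self-framing*: evaluation reads an address only after an acc has requested a positive amount of it. A resource satisfies A if evaluation in its heap terminates, all Boolean conjuncts encountered are true, and its mask dominates the sum of the requests for some choice of the open amounts. Iterated separating conjunctions over finite ranges are definable by recursion.

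**Definition 2.** An *atom* is an upward-closed set α ⊆ [0,1]ⁿ. The assertion α(e₁, …, eₙ) requests some vector of α at the given addresses. The atom is *definite* if, for each coordinate, either membership in α does not depend on that coordinate, or the coordinate is positive in all members. We write 𝒱[𝒜] for 𝒱 extended by a set 𝒜 of atoms.

| Atom, for distinct x and y | Definite? |
|---|---|
| (acc(x) ∗ acc(y, ½)) ∨ (acc(x, ½) ∗ acc(y)) | yes |
| ∃p ∈ (0,1). acc(x, p) ∗ acc(y, 1−p) | yes |
| ∃p ∈ [0,1]. acc(x, p) ∗ acc(y, 1−p) | no |
| acc(x) ∨ acc(y) | no |
| acc(x) −∗ acc(y), which means π(x) > 0 or π(y) = 1 | no |

**Theorem 3 (Dichotomy).** *Let 𝒜 be a set of atoms. Every specification written in 𝒱[𝒜] has an optimal verifier if and only if all atoms in 𝒜 are definite.*

The "if" direction follows from Lemma 2 and Theorem 6. The "only if" direction is Theorem 9.

### 2.3 Ambiguous Amounts and Ambiguous Addresses

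Consider the following thread, whose channel assertions are shown as comments.

```
x := alloc
send share(x)     // acc(x, _)
recv amount(p)    // 0 < p < 1
send give(x, p)   // p > 0 * acc(x, p)
```

The thread is not valid. The angel must choose a wildcard amount δ first, and the demon answers with p > 1 − δ. Yet δ does not exist at run time, so no partner can react to it. For any given execution, we may choose δ afterwards.

The optimum takes two further liberties. It may justify different accesses by different choices. It also justifies earlier writes together only when they changed the value of an address that was subsequently transferred.

With definite assertions, both parties to a transfer can read every address involved. A verified partner can therefore notice any change that matters, and this makes compatible threads compose.

With acc(x) ∨ acc(y), an address can pass through a thread that cannot inspect it. One thread can then modify and restore a cell without any verified partner noticing. Another can read that cell at a moment when no verified partner could interfere. Each is harmless alone, but the second sees the modification made by the first.

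## 3 Semantics

We first record how valid threads behave (§3.1). We then define definite assertions (§3.2) and permission games (§3.3), and prove the games sound (§3.4) and complete (§3.5).

### 3.1 Replaying the Angelic Semantics

The following lemma is the standard soundness argument for concurrent separation logic [5, 23]. For use in §5, it allows one unverified thread O. We assume that O never frees and that the assertions on its channels constrain only masks.

A *policy* for O chooses the mask to pay at each send, depending on the masks received so far. The mask of O starts at 0, gains permission 1 at each allocation, and changes by the transferred masks. The policy *covers* a sequence of steps if, for all received masks that satisfy the specification and keep O's mask at most 1:

- each payment is available and satisfies the specification; and
- O holds permission 1 whenever it writes.

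**Lemma 1 (Replay).** *Take an execution of a system whose threads are valid, except possibly one thread O with a policy covering its steps. Then O's received masks can be chosen so that, in every configuration of the execution:*

1. *If O holds a positive amount of ℓ, then ℓ is allocated and no other thread is about to write or free it. If O holds all of ℓ, no other thread is about to access it.*
2. *There is no error, unless O is about to execute a false assertion or an access for which it lacks permission.*

*In particular, systems of valid threads are safe.*

*Proof.* Start every thread with the empty resource. We maintain three invariants: the masks sum to at most 1, each resource's heap is contained in the real heap, and each valid thread's angel is in a winning position.

Exhales are resolved by winning strategies, or by the policy for O. The receiver of a message gets exactly what the sender paid, which the first two invariants permit. An allocation supplies just the new cell, of which nobody holds a part. An `assume` supplies nothing, and havoc takes the real value. A thread that writes or frees holds permission 1, so no other resource is affected. Thus the invariants are preserved.

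In a winning position, a pending assertion is true and a pending access has the required permission. Both claims follow. ∎

### 3.2 Definite Assertions

**Definition 4.** An *assertion tree* is a possibly infinite tree of the following form. Each inner node is labeled by an address that does not occur above it, and has one child per value. A leaf thus determines a finite set S of addresses and a heap h on S. It carries an upward-closed set M ⊆ (0,1]^S, and we denote it by (h, M).

A resource satisfies the tree if its heap extends h, and its mask restricted to S lies in M, for some leaf (h, M). An assertion is *definite* if it is given by such a tree.

A *box* is the empty set or a product of intervals of the form [d,1] with 0 < d ≤ 1, or (d,1] with 0 ≤ d < 1.

**Lemma 2.** *If all atoms in 𝒜 are definite, then every assertion of 𝒱[𝒜] is definite. For assertions of 𝒱, all leaves can be taken to carry boxes.*

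*Proof.* A definite atom may be assumed to request 0 at the coordinates on which it does not depend. It requests positive amounts at the others.

Follow the evaluation, and create a node whenever a positive amount of a new address is requested. By self-framing, the values on the path determine the evaluation up to the next node. If evaluation meets a false conjunct, or continues forever without a new node, create a leaf with M = ∅. If it succeeds, let M contain the masks that dominate some permitted sum of the requests. In 𝒱, this is one lower bound per address, which is strict exactly when a wildcard was requested there. ∎

For the rest of §3, fix a specification with definite assertions and a tree for each of them.

### 3.3 Permission Games

***Scripts.*** A *script* is a finite sequence of entries. It defines a game between a thread and its environment, played on the thread's mask π, which starts at 0.

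| Entry | Effect |
|---|---|
| require φ | The thread loses unless π satisfies φ. |
| rely π(ℓ) = 0 | The environment loses unless π(ℓ) = 0. |
| pay M | The thread subtracts some m ∈ M with m ≤ π, and loses if there is none. |
| get M | The environment adds some m ∈ M with π + m ≤ 1, and loses if there is none. |

The thread wins if the script ends. Since scripts are finite, backward induction gives one player a winning strategy.

***Solo runs.*** A *solo run* executes finitely many steps of one thread in isolation, from any store, and produces a script. It keeps two finite heaps with the same domain, both initially empty. The *view* g contains the values that the thread last saw or wrote. The heap g° contains the values at the thread's latest allocation or transfer of each address. An address is *dirty* if g and g° differ there.

Local statements run as usual, and `assume` and `assert` proceed only when true. The other steps are as follows, where 1_ℓ is the mask with permission 1 at ℓ only.

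- **Read or write of ℓ.** This needs ℓ ∈ dom g. It reads or updates g and emits nothing.
- **Allocation.** Choose any ℓ, set g(ℓ) = g°(ℓ) = 0, and emit get {1_ℓ}.
- **Free of ℓ.** This needs ℓ ∈ dom g. Remove ℓ from both heaps and emit pay {1_ℓ}.
- **Send.** This needs g to lead to a leaf (h, M) of the message's tree. Emit require π(ℓ) = 1 for each dirty ℓ ∈ dom h, followed by pay M. Overwrite g° with h.
- **Receive.** Choose a message and a leaf (h, M) of its tree such that no address in dom h is dirty. Emit rely π(ℓ) = 0 for each ℓ ∈ dom h at which g is undefined or differs from h, followed by get M. Overwrite both g and g° with h.

***Goals.*** At the end of a solo run, the thread *touches* ℓ if its next statement accesses ℓ, or is a send whose path under g visits a node labeled ℓ. This path stops at a leaf or at a node whose address is outside dom g. It is finite because g is finite and labels do not repeat.

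The *goals* of the run are:

- π(ℓ) > 0, for each touched ℓ;
- π(ℓ) = 1, for each ℓ that is dirty or about to be written or freed;
- false, if the next statement is a false assertion.

**Definition 5.** A *game of C* is the script of a solo run of C, optionally followed by one entry require φ, where φ is a goal of that run. The thread C is *winning* if it has a winning strategy in each of its games.

The strategy may depend on the whole run and on the goal.

**Theorem 6 (Optimality).** *For a specification with definite assertions, a thread is winning if and only if it is compatible, and these threads form an optimal verifier. For every other thread C, there is a valid straight-line thread D such that C ∥ D is unsafe.*

### 3.4 Soundness

We say that solo runs, one per thread, *match* an execution if each follows its thread's steps with the same stores, and each receiver uses its sender's leaf. Let H be the final real heap. For ℓ ∈ dom H, let H°(ℓ) be the value given to ℓ by the latest allocation or transferred leaf that involves it.

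**Lemma 3 (Joint play).** *Suppose that solo runs of winning threads match an execution. Choose at most one goal for each run. Then there are masks πᵢ that meet the chosen goals and satisfy:*

1. *∑ᵢ πᵢ(ℓ) is 1 for ℓ ∈ dom H, and 0 otherwise.*
2. *If πᵢ(ℓ) > 0, then gᵢ°(ℓ) is defined and equals H°(ℓ).*

*Proof.* Let each thread follow a winning strategy for its chosen game. We process the execution in order and supply the environment's moves, maintaining (1) and (2). No thread ever loses. If our moves are legal and all rely entries hold, every game therefore reaches its end and all goals are met.

At an allocation of ℓ, all masks are 0 at ℓ by (1), so the get is legal. At a free, the thread pays 1, after which all masks are 0 at that address. Both steps preserve (1) and (2). Reads, writes, and local steps change none of the relevant data.

Now let thread i send the leaf (h, M) to thread j. Its requirements hold, and it pays some m ∈ M. Consider ℓ ∈ dom h just before the payment. Since πᵢ(ℓ) ≥ m(ℓ) > 0, we have gᵢ°(ℓ) = H°(ℓ). If h(ℓ) ≠ H°(ℓ), then ℓ is dirty for i, so πᵢ(ℓ) = 1. Consequently, every k ≠ i with πₖ(ℓ) > 0 satisfies

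gₖ°(ℓ) = H°(ℓ) = h(ℓ).

Since ℓ is not dirty for j, this proves j's rely entries. It also shows that (2) survives the update of H°. We give m to j, which is legal by (1) and preserves (1). ∎

**Lemma 4 (Soundness).** *Every system of winning threads is safe.*

*Proof.* We show by induction that every execution has matching solo runs such that:

(∗) If ℓ is dirty for thread i, then H(ℓ) = gᵢ(ℓ). If ℓ ∈ dom H is dirty for no thread, then H(ℓ) = H°(ℓ).

This holds initially. Assume it for an execution, and suppose that thread i touches ℓ or has ℓ dirty. Choose a goal for i that implies πᵢ(ℓ) > 0. Lemma 3 gives:

(a) ℓ ∈ dom H, ℓ ∈ dom gᵢ, and gᵢ°(ℓ) = H°(ℓ).

No other thread j can simultaneously meet the goal πⱼ(ℓ) = 1. Lemma 3 therefore also gives:

(b) No other thread has ℓ dirty or is about to write or free ℓ.

If ℓ is dirty for i, then H(ℓ) = gᵢ(ℓ) by (∗). Otherwise ℓ is dirty for nobody, and H(ℓ) = H°(ℓ) = gᵢ°(ℓ) = gᵢ(ℓ). In both cases:

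(c) H(ℓ) = gᵢ(ℓ).

Facts (a) and (b) exclude unallocated accesses and races. No assertion is about to fail, since Lemma 3 would then meet the goal false. Hence the configuration is not an error.

It remains to match one more step. Local steps are immediate, and a read returns the right value by (c). A write or free is possible by (a) and preserves (∗) by (a) and (b). A newly allocated address is dirty for nobody by (a), so allocation preserves (∗).

At a transfer, (a) shows that the sender's path reaches a leaf (h, M). By (b), the receiver may use this leaf. Afterwards no address in dom h is dirty, and H° agrees with H there by (c). ∎

### 3.5 Completeness

We now turn a winning strategy of the environment into a verified program.

**Lemma 5 (Completeness).** *If C is not winning, then C ∥ D is unsafe for some valid straight-line thread D.*

*Proof.* Fix a game of C and a winning strategy of the environment. Let F be the finite set of addresses that occur in its script. We write `check(ℓ, v)` for `x := [ℓ]; assume x = v`.

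***Construction.*** D begins with `new ℓ` for each ℓ ∈ F. It continues with one block for each of the following steps of the solo run. Here g is the view before the step.

| Step of C | Block of D |
|---|---|
| allocates ℓ | `free(ℓ)` |
| frees ℓ | `new ℓ` |
| sends v on c, with leaf (h, M) | `recv c(x); assume x = v`, then `check(ℓ, h(ℓ))` for each ℓ on the path, in order |
| receives v on c, with leaf (h, M) | `[ℓ] := h(ℓ)` for each ℓ ∈ dom h at which g is undefined or differs from h, then `send c(v)` |

The last block depends on the goal and on the reason why it is a goal.

| Goal | Last block of D |
|---|---|
| none | `assert false` |
| false | `skip` |
| π(ℓ) > 0, for an access | `[ℓ] := 0` |
| π(ℓ) > 0, for a send of v on c | `recv c(x); assume x = v`, then `check(ℓ′, g(ℓ′))` for each ℓ′ before ℓ on the path, in order, then `assert false` |
| π(ℓ) = 1, for a write or free | `x := [ℓ]` |
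| π(ℓ) = 1, for dirty ℓ | `x := [ℓ]; assert x = g°(ℓ)` |

***The system is unsafe.*** Let D allocate F, and then let C follow its solo run. Schedule D's free just before the corresponding allocation of C, and D's allocation just after the corresponding free of C. Between blocks we have dom H = F and g ⊆ H. Hence C reads the values of its solo run, and all of D's checks pass. Each row of the second table then produces a race or a failing assertion.

***D is valid.*** We describe a strategy for D's angel from any initial state. The angel simulates a play of the script in which the environment follows its winning strategy. Let π be the simulated mask and (h_D, ρ) the resource of D. Between blocks, the angel maintains:

(I1) ρ ≥ 1 − π on F.

(I2) If ℓ ∈ dom g° and π(ℓ) < 1, then h_D(ℓ) = g°(ℓ).

Both hold after the initial allocations. Additional resources supplied by the demon preserve them. If the demon cannot move, for instance at a false `assume`, the angel has won. We consider each kind of block.

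*C allocates ℓ.* The environment does not lose at get {1_ℓ}, so π(ℓ) = 0. By (I1), D can pay 1_ℓ. Afterwards π(ℓ) = 1, so both invariants hold.

*C frees ℓ.* If D passes `new ℓ`, then ρ(ℓ) was 0, so π(ℓ) = 1. The simulated thread pays 1_ℓ. Now ρ(ℓ) = 1 and ℓ ∉ dom g°.

*C sends.* D inhales a resource that satisfies the tree. If the checks so far have passed, this resource's path reaches the next address to be checked. The resource therefore contains that address. The read is permitted and returns the resource's value.

If all checks pass, the resource extends h, and the restriction m of its mask to dom h lies in M. It could be added to D's previous resource, so m ≤ 1 − ρ ≤ π on dom h. For dirty ℓ ∈ dom h, it has the value g(ℓ) ≠ g°(ℓ), so (I2) forces π(ℓ) = 1. The simulated thread thus passes its requirements and pays m. D has gained at least m and knows h, which restores the invariants.

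*C receives.* The environment does not lose, so π(ℓ) = 0 at each address that D writes. By (I1), these writes are permitted. The environment's strategy supplies m ∈ M with m ≤ 1 − π ≤ ρ on dom h. Any other ℓ ∈ dom h is not dirty, and π(ℓ) < 1 because m(ℓ) > 0. By (I2), h_D(ℓ) = g°(ℓ) = g(ℓ) = h(ℓ). So D can pay (h, m), which preserves the invariants.

*The last block.* If D reaches this block, the simulated play has passed the entire script of the run. Since the environment's strategy is winning, there must be a goal, and π must violate it. For the goal false, D has nothing to check.

If the goal is π(ℓ) > 0, then ρ(ℓ) = 1, which permits the write. In the send case, the checks are permitted as above. They cannot all pass, because the inhaled resource would then contain a positive amount of ℓ.

If the goal is π(ℓ) = 1, then ρ(ℓ) > 0, which permits the read. For dirty ℓ, the assertion holds by (I2). ∎

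*Proof of Theorem 6.* Compatible threads are winning by Lemma 5. Valid threads are compatible by Lemma 1, and hence winning. By Lemma 4, the winning threads thus form an admissible verifier, so they are all compatible. Every admissible verifier consists of compatible threads and is therefore contained in this one. The last claim is Lemma 5. ∎

## 4 An Optimal Back-End

For specifications in 𝒱, the games of §3 can be solved in one pass. The idea is to treat each wildcard as infinitely smaller than all numerical amounts and all earlier wildcards. Only the first wildcard at an address then affects any comparison.

### 4.1 Signed Ledgers

A *signed amount* is a pair (q, s) ∈ ℝ × {−, 0, +}. We order these pairs lexicographically and identify a real c with (c, 0). A *ledger* λ maps each address ℓ to a signed amount (q(ℓ), s(ℓ)), initially 0.

The *ledger back-end* runs the encoding of §2.1, with loops executed as usual. Its state consists of a store, a value map g, and a ledger. It evaluates assertions from left to right, asserting Boolean conjuncts in an exhale and assuming them in an inhale.

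| Operation | Action |
|---|---|
| exhale acc(ℓ, p) | q(ℓ) := q(ℓ) − p; assert λ(ℓ) ≥ 0 |
| exhale acc(ℓ, \_) | (if s(ℓ) = 0 then s(ℓ) := −); assert λ(ℓ) ≥ 0 |
| inhale acc(ℓ, p) | (if λ(ℓ) = 0 then havoc g(ℓ)); q(ℓ) := q(ℓ) + p; assume λ(ℓ) ≤ 1 |
| inhale acc(ℓ, \_) | (if λ(ℓ) = 0 then havoc g(ℓ)); (if s(ℓ) = 0 then s(ℓ) := +); assume λ(ℓ) ≤ 1 |
| x := [ℓ] | assert λ(ℓ) > 0; x := g(ℓ) |
| [ℓ] := v | assert λ(ℓ) = 1; g(ℓ) := v |

An exhale that unfolds predicates forever counts as a failure. The back-end accepts a thread if no run fails. All remaining non-determinism is demonic.

In the example of §2.3, the ledger at x goes from (1, 0) to (1, −) and then to (1 − p, −), so the thread is accepted. Both back-ends studied in [7] reject it even when p is the constant ¾. One pays the wildcard by halving, and the other picks its amount demonically.

**Theorem 7 (Optimal back-end).** *For specifications in 𝒱, the ledger back-end accepts exactly the compatible threads, and is therefore optimal.*

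*If the thread is loop-free and the specification uses no predicates, acceptance is equivalent to the validity of a quantifier-free formula of polynomial size. The formula uses only linear real arithmetic and the operations occurring in the thread and the specification.*

To prove this, we evaluate scripts on ledgers. Paying or getting a box subtracts or adds its lower bounds. For an open interval, it also changes a sign 0 to − or +, respectively.

A pay or get is *violated* if its box is empty or it takes a signed amount outside the range from 0 to 1. A require or rely is violated if its condition is false of λ.

**Lemma 6.** *If all sets M in a script are boxes, the environment wins exactly when some entry is violated and the first such entry is a require or a pay.*

*Proof.* Evaluate the script up to and including its first violated entry, if any. Only finitely many numbers q arise. Choose η > 0 such that, for c ∈ {0,1}, each of them equals c or has distance at least η from c. Say that a real x *backs* (q, s) if

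- x ≥ q, when s is 0;
- x > q, when s is +;
- x > q − η, when s is −.

Backing has three properties.

1. For c ∈ {0,1}, (q, s) ≥ c implies x ≥ c, and (q, s) > c implies x > c. For q > c this follows from x > q − η ≥ c. For q = c it is immediate.
2. Backing survives a get, whichever member of the interval is added. The sign changes only for an open interval, whose members exceed its lower bound.
3. Backing survives a pay with a suitable amount. For [d,1], subtract d. For (d,1], the new sign is non-zero and x − d satisfies the required strict inequality. We can thus subtract slightly more than d.

Suppose that no entry is violated, or that the first violated entry is a rely or a get. The thread plays so that π backs λ at every address. By (1), it passes each unviolated require. At each unviolated pay, the amount in (3) leaves π non-negative, so it is at most 1 and is a legal payment. Again by (1), a violated rely is false of π, and a violated get leaves the environment no legal move. Hence the thread wins.

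In the other case, the environment plays so that 1 − π backs the mirrored amounts (1 − q, −s). Mirroring reverses the order, exchanges pay and get, and preserves the condition on η. By (1) and (3), the environment passes each unviolated rely and get. By (1) and (2), a violated require is false of π, and a violated pay has no legal move. Hence the environment wins. ∎

*Proof of Theorem 7.* Call a solo run *clean* if no entry of its script is violated and no goal of a proper prefix is violated.

In a clean run, each dirty address has ledger amount 1. Indeed, it had amount 1 when it was last written, and it has not been transferred since. Requirements and goals for dirty addresses are thus never violated. The ban on receiving dirty addresses is redundant, because such a get would be violated. The rely entries say exactly that received values may be new only where the ledger is 0.

Within one exhale, ledger amounts only decrease, and within one inhale they only increase. Checking after each request is therefore equivalent to checking their sum. It follows that clean runs correspond to the runs of the back-end that have not failed, with the same stores and ledgers and the same values wherever λ > 0. The back-end fails at the next statement exactly when a goal or that statement's pay entry is violated.

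By Lemma 6, such a failure gives a game that the thread loses. Conversely, suppose that the thread loses a game, and take the longest clean prefix of its run. By Lemma 6, either a goal of this prefix or the pay entry of the next step is violated, so the back-end fails. The first claim now follows from Theorem 6.

Without loops and predicates, the table yields a loop-free program of polynomial size over the maps g, q, and s. We may initialize g to a constant, since it is havocked before use. All three maps are then initially constant and accessed only pointwise. Each lookup can be replaced by a case distinction over the earlier updates. The construction of Flanagan and Saxe [9] gives an exact, polynomial-size, quantifier-free verification condition for the resulting program. ∎

### 4.2 Comparison with the Angelic Semantics

**Theorem 8.** *There is a predicate-free specification in 𝒱 for which validity is not arithmetical, even for straight-line threads whose arithmetic consists of integer polynomials. This holds for a family of threads that are all accepted by the ledger back-end.*

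In particular, angelic validity has no exact computable translation into arithmetic with a bounded number of quantifier alternations.

*Proof.* Write ∀^∞ for "for all sufficiently large". By a theorem of Kreisel, Shoenfield, and Wang [13], for k ≥ 1 every Σ⁰₂ₖ set X has the form

j ∈ X ⇔ ∀^∞n₁ … ∀^∞nₖ. Φ(j, n₁, …, nₖ)

with Φ computable. Every recursively enumerable relation is Diophantine [16]. So there is an integer polynomial P such that Φ holds exactly when P(j, n₁, …, nₖ, z) ≠ 0 for all integer tuples z.

Let `share(x)` carry acc(x, \_). For integers n, let `back(y, n)` carry n ≥ 1 ∗ acc(y, 1/n). Consider the thread with the blocks

```
xᵢ := alloc; send share(xᵢ); recv back(y, nᵢ); assume y = xᵢ
```

for i = 1, …, k, followed by `havoc z; assert P(j, n₁, …, nₖ, z) ≠ 0`.

If the angel pays δ > 0 of xᵢ, the demon can pass block i with exactly those nᵢ that satisfy nᵢ ≥ 1/δ. When j ∈ X, the angel wins by choosing δ according to the threshold of the i-th quantifier. When j ∉ X, the demon starts from the empty resource and supplies nothing extra. It wins by always choosing an nᵢ for which the remaining formula is false.

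Thus every arithmetical set reduces to validity, so validity is not arithmetical. The ledger back-end accepts all these threads, since adding 1/n₁ to (1, −) exceeds 1 and no run passes the first block. ∎

## 5 Incompatible Verifiers

**Theorem 9 (No optimum).** *Let α be an atom that is not definite. There are a specification in 𝒱[{α}] and straight-line threads R and W such that:*

- *the valid threads together with R form an admissible verifier;*
- *the valid threads together with W form an admissible verifier;*
- *R ∥ W is unsafe.*

*Hence this specification has no optimal verifier.*

The portfolio that accepts whatever either verifier accepts is therefore unsound. Both verifiers go beyond the angelic semantics. Portfolios of back-ends that stay within it remain sound, by Lemma 1.

### 5.1 The Protocol

Some coordinate on which α depends is 0 in some member. Say that it is the last of k + 1 coordinates. By upward closure, there is θ ∈ [0,1]ᵏ with

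(**1**, 0) ∈ α,  (θ, 0) ∉ α,  (θ, 1) ∈ α,

where **1** is the all-ones vector. A sender can thus keep the last address by giving up the first k. If it has at most θ of those, it must give part of the last.

Fix addresses a, y, z, κ_R, κ_W and k-tuples of addresses Y and Z, all distinct. The two threads are shown below. Every message uses its own channel, which carries the assertion in the middle column.

| | R | Assertion | W |
|---|---|---|---|
| | `new` κ_R, a, Z, z | | `new` κ_W, Y, y |
| 1 | send | α(Z, z) | receive |
| 2 | *the offer* | see below | *the offer* |
| | | | `old := [a]; [a] := 1` |
| 3 | receive | α(Z, a) | send |
| | `seen := [a]` | | |
| 4 | send | acc(z) | receive |
| | | | `[a] := old` |
| 5 | receive | Q | send |
| | `assert seen = 0` | | |

The offer and the assertion Q depend on α.

- **Case I: (θ, t) ∈ α only for t = 1.** W sends α(Y, y), and then R sends α(Y, a). The assertion Q is acc(y).
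- **Case II: (θ, t) ∈ α for some t < 1.** Note that t > 0. R sends acc(a, t), W sends α(Y, a), and R sends acc(a, 1 − t). The assertion Q requests **1** − θ of Y.

In R ∥ W, when the allocations return the intended addresses, R reads 1 and its assertion fails. It remains to prove admissibility. The offer makes W choose between obtaining all of a and keeping Q.

**Lemma 7 (The offer).** *The offer has the following policies, each of which can always pay and spends only from a, Y, and y.*

1. *A policy for R such that, if R later receives Q, it has held a positive amount of a throughout the offer. This assumes that R spends nothing of Y and y in between.*
2. *A policy for W after which W holds all of a.*
3. *A policy for W after which W holds Q.*

*Proof.* *Case I.* For (1), R receives some (w, r) ∈ α on (Y, y). If r = 0, it pays (w, 0) and keeps a. Otherwise it pays (w, 1). It then holds part of y, so it cannot receive Q.

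For (2), W pays (θ, 1). It then receives some (w, r) ∈ α with w ≤ θ. Hence (θ, r) ∈ α, so r = 1. For (3), W pays (**1**, 0).

*Case II.* For (1), R pays exactly t and 1 − t. In between it receives some (w, r) ∈ α on (Y, a). If it later receives Q, then w ≤ θ, so r > 0. Its amount of a is thus always at least min(1 − t, r).

For (2), W pays (**1**, 0). For (3), it pays (θ, t). ∎

### 5.2 Both Verifiers Are Sound

*Proof of Theorem 9.* Let O be R or W. Consider a system of valid threads and copies of O.

***Reduction to one copy.*** Call a copy *live* once its first allocation has returned κ_O. A copy that is not live has behaved like the valid thread `x := alloc; assume false`. So Lemma 1 applies to executions with at most one live copy, and those with none are safe.

We show below that an execution with one live copy does not end in an error. None of our policies gives away κ_O, so the same argument shows that κ_O is still allocated at its end. Therefore no second copy can become live.

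***The reader.*** First let R pay (**1**, 0) at message 1, follow Lemma 7(1), and pay z at message 4. This policy covers all steps of R. By Lemma 1, an error can occur only when R is at its read or its assertion.

If R is at its assertion, it has received Q. It has therefore held a positive amount of a since allocating it. Nobody has written a, so the assertion holds.

If R is at its read, use a second policy: pay (θ, 1) at message 1, and follow Lemma 7(1). This covers the steps taken so far. Since R keeps **1** − θ of Z, message 3 brings some (w, r) ∈ α with w ≤ θ. Thus r > 0, and R has permission for the read. By Lemma 1 there is no error.

***The writer, before message 5.*** Let (w, r) ∈ α be what W receives on (Z, z) at message 1. Let W follow Lemma 7(2), so that it holds all of a for its first two accesses. At message 3, it pays (w, 0) if r = 0, and (w, 1) otherwise.

If W receives message 4, then r = 0, because W has kept the amount r of z. In that case it has held all of a since the offer, which permits its third access.

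By Lemma 1, no error occurs before W sends message 5. Moreover, if W performs its third access, then no other thread accesses a between W's first access and its third.

***The writer, after message 5.*** Delete W's three accesses from the execution. Nobody accessed a in between, and the last access restored the old value. We thus obtain an execution in which W is replaced by the thread W₀ without these accesses. It ends with the same heap and the same states of all other threads.

The following policy covers W₀. If r = 0, follow Lemma 7(3), pay (w, 0) at message 3, and pay Q at message 5. If r > 0, use the preceding policy, under which message 4 cannot be received.

Since W₀ has no accesses or assertions, Lemma 1 shows that the new execution does not end in an error. Neither does the original execution, in which W has terminated.

Both verifiers are thus admissible. An optimal verifier would contain both R and W, which is impossible. ∎

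## 6 Related Work

***Foundations of verifiers.*** Our baseline is the angelic semantics of Dardinier et al. [7]. Ling et al. [15] extend its front-end theory to different state models and show how magic wands can make an encoding unsound. The conflict in Theorem 9 arises within a single state model. Tamil Kumaran et al. [22] connect compositional symbolic execution to SMT solvers. The package logic for wands [6] and FO-complete verification [19] are complete for given semantics of assertions, whereas Theorem 6 bounds all admissible verifiers.

***Games and contexts.*** The closest technical predecessor is the work of Melliès and Stefanesco [17], in which two players assign ownership along a given trace. Choosing ghost state with knowledge of the future goes back to prophecy variables [1]. Our games allow a separate strategy for each goal and carry forward only the obligations for transferred changes. This is what lets us compile the environment's strategy into a valid thread.

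Building a context that replays a trace is a standard technique for full abstraction [4]. Gotsman and Yang [12] give component-local semantics with ownership transfer for precise specifications. Guarantees that reported errors are real are known for higher-order contracts [20] and for a race detector [10]. Our witnesses must also be valid against permission specifications.

***Precision.*** Reynolds's counterexample shows that imprecise resource invariants conflict with the conjunction rule [21]. Without that rule, precision is unnecessary [11, 23]. Theorem 9 has a similar flavor but is independent of proof rules. The boundary is also different, since definite atoms may have many incomparable minimal footprints.

***Infinitesimal permissions.*** Chalice pairs a fraction with a count of infinitesimal permissions [14]. Abstract read permissions impose constraints that make an unknown amount sufficiently small [3]. Our ledger belongs to this tradition. What we add is that one sign per address suffices for wildcards, and that no admissible verifier can accept more.

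## 7 Conclusion

For threads with fractional permissions and specified channels, we have determined which permission atoms allow an optimal verifier. Atoms may leave amounts open, but they must determine the addresses involved. For Viper-style assertions without added atoms, the optimum is a simple ledger, and each rejection corresponds to an error with a verified partner. With an ambiguous disjunction or magic wand, sound verifiers can be incompatible.

The classification does not cover assertions that depend on heap values and have no assertion tree. It also remains open for general resource algebras and for partners restricted to sequential calls.
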